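# Exact scalarization and transformation in multi-objective optimization: The least number of parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study parametric families which scalarize or transform a problem with $p$ objectives into problems with $q<p$ objectives, so that the solutions obtained are exactly the properly efficient ones. We determine the least number of parameters of such a family, assuming that it is definable in an o-minimal structure, as the standard methods are. This number is $p-q$ for convex problems, and $p-q+1$ for finite or arbitrary problems. With differentiable maps, arbitrary problems need $p-q+2$ parameters, and a $C^\infty$ family attains this bound. Maps whose components are real-analytic, or have nonvanishing gradients, can treat all problems consisting of $m$ convex pieces if and only if $m\le q$. For arbitrary problems, the bounds $p-q+1$ and $p-q+2$ also hold without definability, provided that the parameter can be chosen continuously in terms of the target point and its trade-off cone.

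## 1. Introduction

Consider the multi-objective optimization problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in X,\tag{1}$$
where $f:X\to\mathbb R^p$ and $p\ge2$. Its properly efficient solutions are the efficient solutions with bounded trade-offs [4, 6]. They are usually computed through a family of auxiliary problems
$$\min\ \phi_u(f(x))\quad\text{s.t.}\quad x\in X,\ \ f(x)\in D_u,\tag{2}$$
where $u\in U$ is a parameter and $\phi_u:D_u\to\mathbb R^q$. For $q=1$ this is a scalarization, and for $1<q<p$ it is a transformation which reduces the number of objectives. We call the family *exact* if the efficient solutions of the problems (2), taken together, are the properly efficient solutions of (1).

Zamani and Soleimani-damaneh [17] examine scalarization and transformation in this generality. Their Theorem 3.2 gives a sufficient condition for a parametric scalarization to reach all properly efficient solutions. They verify it for the conic method [10], using $p+1$ free parameters, and note that it applies to the modified Tchebycheff method [8]. Both methods are nonsmooth, and both have more parameters than the weighted sum. We determine to what extent these two features can be avoided.

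Wierzbicki [15] compared parametric characterizations by their completeness, and proved an impossibility theorem for efficient, as opposed to properly efficient, solutions. Later studies concern approximation by general scalarizations [5], attainability by weighted norms [13], and linear combinations of objectives [2]. Neussel and Stein [12] describe transformations of the image space which preserve efficiency. Karzand [9] determines how many linear scores a single map needs in order to preserve a given Pareto set. We are not aware of earlier lower bounds on the number of parameters of a general exact family.

Some restriction on the family is necessary, because a space-filling curve merges any finite number of parameters into one. We assume that the family is definable in an o-minimal structure. This allows all formulas built from arithmetic operations, inequalities, maxima, exponentials and logarithms, including discontinuous maps and constraints.

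For $1\le q<p$, the least number of parameters of a definable exact family is given in the following table. The *regular* maps include the real-analytic maps and the differentiable maps whose components have nonvanishing gradients.

| Class of problems | Arbitrary maps | Differentiable maps | Regular maps |
|---|---|---|---|
| Convex | $p-q$ | $p-q$ | $p-q$ |
| Finite | $p-q+1$ | $p-q+1$ | $p-q+1$ |
| Two convex pieces | $p-q+1$ | $p-q+2$ | $2(p-q)+1$ if $q\ge2$; no family if $q=1$ |
| All | $p-q+1$ | $p-q+2$ | no family |

Thus nonconvexity costs exactly one parameter and differentiability exactly one more. Both costs already arise for convex problems with a single binary variable. For $m$ convex pieces, a regular exact family exists if and only if $m\le q$. When $2\le m\le q$, the least number of parameters of a definable one lies between $m(p-q)+1$ and $m(p-q)+(m-1)^2$.

Section 2 fixes the terminology. Exact families are constructed in Section 3, and the lower bounds are proved in Section 4. In Section 5, definability is replaced by a continuous choice of the parameter. Section 6 concludes the paper.

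## 2. Terminologies and notations

The vector of ones is $e$, and $e^i$ is the $i$-th unit vector. For vectors, $a\leqq b$ and $a<b$ are meant componentwise, and $a\lneq b$ means that $a\leqq b$ and $a\ne b$. We put $B=[-1,1]^p$ and $\Omega=\operatorname{int}B$. Throughout, $1\le q<p$.

For $\delta\ge0$, let
$$T_\delta=I+\delta ee^T,\qquad C_\delta=\{d\in\mathbb R^p:T_\delta d\geqq0\}.$$
These are the pointed cones used in [17], and $\bigcap_{\delta>0}C_\delta=\mathbb R^p_+$. If $d\in C_\delta\setminus\{0\}$, then $(1+p\delta)\langle e,d\rangle=\langle e,T_\delta d\rangle>0$. Hence
$$C_{\delta'}\setminus\{0\}\subseteq\operatorname{int}C_\delta=\{d:T_\delta d>0\}\qquad(0\le\delta'<\delta).\tag{3}$$
If $n>0$, then $T_\delta^{-1}n>0$ for small $\delta>0$. For these $\delta$,
$$\langle n,d\rangle=\langle T_\delta^{-1}n,T_\delta d\rangle>0\qquad(d\in C_\delta\setminus\{0\}).\tag{4}$$

We identify Problem (1) with its outcome set $A=f(X)$.

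**Definition 2.1.** A point $y\in A$ is *properly efficient* if $A\cap(y-C_\delta)=\{y\}$ for some $\delta>0$. The set of these points is denoted by $P(A)$.

This is equivalent to the definitions of Geoffrion, Benson and Henig; see [6] and [17, Section 2]. Every efficient point of a finite set is properly efficient.

For a map $\phi:D\to\mathbb R^q$ with $D\subseteq\mathbb R^p$, put
$$E_\phi(A)=\{y\in A\cap D:\ \text{no }z\in A\cap D\text{ satisfies }\phi(z)\lneq\phi(y)\}.$$
For $q=1$, this is the set of minimizers of $\phi$ on $A\cap D$.

**Definition 2.2.** Let $\mathcal A$ be a class of subsets of $\mathbb R^p$. A map $\phi$ is *sound* on $\mathcal A$ if $E_\phi(A)\subseteq P(A)$ for all $A\in\mathcal A$. A family $(\phi_u)_{u\in U}$ is *exact* on $\mathcal A$ if
$$\bigcup_{u\in U}E_{\phi_u}(A)=P(A)\qquad\text{for all }A\in\mathcal A.$$

We write $\mathcal F$ for the class of finite sets, and $\mathcal C_m$ for the class of sets $A$ such that $A+\mathbb R^p_+$ is a union of at most $m$ convex sets. Convex problems belong to $\mathcal C_1$, and convex problems with one binary variable belong to $\mathcal C_2$.

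**Definition 2.3.** A differentiable map $\phi$ is *regular at* $y$ if each component $\phi_i$ either satisfies $\nabla\phi_i(y)\neq0$ or is real-analytic near $y$. A family is *differentiable* if every $\phi_u$ is defined and differentiable on $\mathbb R^p$. It is *regular* if, in addition, every $\phi_u$ is regular at every point.

In particular, the $C^1$ maps on $\mathbb R^p$ which are subdifferential-positive in the sense of [17] are regular. No smoothness in $u$ is assumed.

Fix an o-minimal expansion of the real field which contains the exponential function; such a structure exists by [16]. A family is *definable* if $U$ and the set $\{(u,y,\phi_u(y)):u\in U,\ y\in D_u\}$ are definable. Its *number of parameters* is $k=\dim U$. Semialgebraic families are definable. We use the following standard facts about definable sets and maps [3].

- **(O1)** The domain of a map is a finite union of connected $C^1$ submanifolds, on each of which the map is $C^1$. A subset of $\mathbb R^n$ has dimension $n$ if and only if it has an interior point. An infinite set has positive dimension.
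- **(O2)** If all fibres of a surjection $S\to S'$ have dimension at most $d$, then $\dim S\le\dim S'+d$. The same holds with "at least" and $\ge$. The dimension of a finite union is the largest dimension of its members.
- **(O3)** For nonempty $S$, $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- **(O4)** Every surjection has a definable right inverse.

## 3. Exact families: Constructions

**Theorem 3.1.** *There are definable families, with $D_u=\mathbb R^p$ and with every member sound on all subsets of $\mathbb R^p$, of each of the following kinds:*

1. *piecewise linear, with $p-q+1$ parameters, exact on all sets;*
2. *$C^\infty$, with $p-q+2$ parameters, exact on all sets;*
3. *real-analytic, with $p-q+1$ parameters, exact on $\mathcal F$;*
4. *linear, with $p-q$ parameters, exact on $\mathcal C_1$;*
5. *for $2\le m\le q$, linear, with $m(p-q)+(m-1)^2$ parameters, exact on $\mathcal C_m$.*

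*Proof.* A map $\phi$ is sound on all sets if, for some $\delta'>0$,
$$\phi(y-d)<\phi(y)\qquad(y\in\mathbb R^p,\ d\in C_{\delta'}\setminus\{0\}).\tag{5}$$

*Parts 1–3.* Put $s=p-q+1$. For $\delta>0$, write $T_\delta y=(w',w'')\in\mathbb R^{q-1}\times\mathbb R^s$. Let $\chi(t)=\exp(-1/t)$ for $t>0$, and $\chi(t)=0$ otherwise. Define the $C^\infty$ function
$$G(v)=\sum_{i=1}^s\chi(v_i)-\prod_{i=1}^s\chi(-v_i).$$
Then $G(0)=0$, and $G(v)\le0$ if and only if $v\leqq0$.

Moreover, $v<\tilde v$ implies $G(v)<G(\tilde v)$. Indeed, the sum does not decrease and the product does not increase. The sum increases strictly if some $\tilde v_i>0$, and otherwise the product decreases strictly.

The three families are
$$\phi^1_{\delta,r}(y)=\big(w',\ \max_i(w''_i-r_i)\big),\qquad \phi^2_{\delta,r}(y)=\big(w',\ G(w''-r)\big),$$
$$\phi^3_{\delta,r}(y)=\Big(w',\ \delta\log\sum_{i=1}^s\exp\frac{w''_i-r_i}{\delta}\Big).$$
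Here $r\in\mathbb R^s$, with the restriction $r_s=0$ for $\phi^1$ and $\phi^3$. The numbers of parameters are $s$, $s+1$ and $s$. By (3), all three satisfy (5) with $\delta'=\delta/2$.

Let $\bar y\in P(A)$, choose $\delta$ with $A\cap(\bar y-C_\delta)=\{\bar y\}$, and write $T_\delta\bar y=(\bar w',\bar w'')$. Take $r=\bar w''-\bar w''_se$ for $\phi^1$, and $r=\bar w''$ for $\phi^2$. In both cases
$$\phi(z)\leqq\phi(\bar y)\iff z\in\bar y-C_\delta,\tag{6}$$
so $\bar y\in E_\phi(A)$.

Now let $A$ be finite. Every $z\in A\setminus\{\bar y\}$ exceeds $\bar y$ in some coordinate. Hence, for small $\delta$, each vector $T_\delta(z-\bar y)$ has a coordinate larger than $\delta\log s$. With $r=\bar w''-\bar w''_se$, the last component of $\phi^3(\bar y)$ is $\bar w''_s+\delta\log s$. Some component of $\phi^3(z)$ therefore exceeds that of $\phi^3(\bar y)$, which proves Part 3.

*A separation step.* Let $A\in\mathcal C_m$ and $\bar y\in P(A)$. Choose $\delta>0$ with $A\cap(\bar y-C_{2\delta})=\{\bar y\}$. Then $A+\mathbb R^p_+$ misses $\bar y-\operatorname{int}C_{2\delta}$.

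Separate each convex piece from this open cone. We obtain $n^j\ne0$ such that $\langle n^j,z-\bar y\rangle\ge0$ on the $j$-th piece and $\langle n^j,\cdot\rangle>0$ on $\operatorname{int}C_{2\delta}$. By (3), $a^j:=T_\delta^{-1}n^j>0$. Thus
$$\text{every }z\in A\text{ satisfies }\langle a^j,T_\delta(z-\bar y)\rangle\ge0\text{ for some }j.\tag{7}$$

*Part 4.* The parameter consists of a set $J\subseteq\{1,\dots,p\}$ with $|J|=p-q+1\geq 2$ and a vector $b\in(0,1]^J$ with largest coordinate $1$. These form a set of dimension $p-q$.

Let $\mu=\min_ib_i$. Put $\rho_i=b_i$ for $i\in J$, and $\rho_i=\mu/2$ for $i\notin J$. Let $\phi$ be the linear map whose $q$ rows are $\rho$ and the vectors $e^i+\rho/p$, $i\notin J$. The rows are positive, so (4) gives (5).

By (7), $\bar y$ minimizes $\langle\lambda,\cdot\rangle$ on $A$ for some $\lambda>0$ with $\max_i\lambda_i=1$. Choose $J$ to contain indices of a largest and a smallest coordinate of $\lambda$, and take $b=\lambda_J$. With $c_i=\lambda_i-\mu/2\in(0,1)$,
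$$\lambda=\Big(1-\frac1p\sum_{i\notin J}c_i\Big)\rho+\sum_{i\notin J}c_i\Big(e^i+\frac\rho p\Big).$$
All coefficients are positive, so $\bar y\in E_\phi(A)$.

*Part 5.* Now put $s=p-q+m$, write $T_\delta y=(w',w'')\in\mathbb R^{q-m}\times\mathbb R^s$, and let
$$\phi(y)=\big(w',\langle b^1,w''\rangle,\dots,\langle b^m,w''\rangle\big).$$
Each $b^l$ ranges over the relative boundary of the standard simplex of $\mathbb R^s$. Together with $\delta$, this gives $m(s-2)+1=m(p-q)+(m-1)^2$ parameters. Again (5) holds with $\delta'=\delta/2$.

Let $v^j>0$ consist of the last $s$ coordinates of $a^j$. By (7), it suffices to choose the $b^l$ so that each $v^j$ is a combination of all of them with positive coefficients. For small $\varepsilon\in(0,1/m)$, the vectors $\tilde v^j=v^j-\varepsilon\sum_lv^l$ are positive, and
$$v^j=\tilde v^j+\frac{\varepsilon}{1-m\varepsilon}\sum_l\tilde v^l.$$

Take a two-dimensional subspace containing $\tilde v^1$ and $\tilde v^2$. Its intersection with $\mathbb R^s_+$ is generated by two boundary vectors $b^1,b^2$ of $\mathbb R^s_+$. Both $\tilde v^1$ and $\tilde v^2$ are positive combinations of them. For $j\ge3$, put $b^j=\tilde v^j-t_jb^1$, where $t_j>0$ is the largest number for which this vector is nonnegative. Then $b^j$ has a zero coordinate, and $b^j\ne0$ because $\tilde v^j>0$ is not a multiple of $b^1$.

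Each $\tilde v^j$ is a nonnegative combination of the $b^l$, and every $b^l$ occurs in $\sum_l\tilde v^l$ with a positive coefficient. Normalizing the $b^l$ completes the proof. ∎

For $q=1$, the families $\phi^1$ and $\phi^3$ are versions of the Tchebycheff and log-sum-exp scalarizations, and Part 4 is the weighted sum. The dilation by $T_\delta$ goes back to Henig [6]. The function $G$ is modelled on Wierzbicki's achievement functions of product-and-penalty type; see [14, 15].

**Remark 1.** We checked soundness directly because subdifferential-positivity alone does not imply it, contrary to [17, Theorem 3.1]. The function $g(y)=y_1+y_2+y_2^3$ satisfies $\nabla g\geqq e$ and is constant on $A=\{(-t-t^3,t):t\in\mathbb R\}$. Letting $t\to\infty$ shows that $P(A)=\emptyset$.

## 4. Exact families: Lower bounds

Call $\phi:D\to\mathbb R^q$ *increasing* if
$$a\lneq b,\ b\in D\quad\Longrightarrow\quad a\in D\ \text{ and }\ \phi(a)\lneq\phi(b).\tag{8}$$
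For $a\lneq b$, the set $\{a,b\}$ belongs to both $\mathcal F$ and $\mathcal C_1$, and $b\notin P(\{a,b\})$. Hence every map which is sound on either class is increasing.

For $c\in\mathbb R^q$ and $y\in D\cap\Omega$, put
$$K_c=\{z\in D\cap B:\phi(z)\leqq c\},\qquad N(y)=\{n:\langle n,z-y\rangle\le0\ \text{ for all }z\in K_{\phi(y)}\}.$$
The set $N(y)$ is a closed convex cone. For members of a family, we add the subscript $u$.

We begin with finite problems. The idea is that the sublevel sets must approximate every translated orthant, while few of them can be orthants.

**Theorem 4.1.** *A definable family which is exact on $\mathcal F$ has at least $p-q+1$ parameters.*

*Proof.* Whenever $K_{u,c}\ne\emptyset$, let $\nu(u,c)$ be its componentwise supremum, and let $\sigma(u,c)=\operatorname{dist}(\nu(u,c),K_{u,c})$. The set $W\subseteq\mathbb R^{p+1}$ of all pairs $(\nu,\sigma)$ is a definable image of a subset of $U\times\mathbb R^q$. Hence $\dim W\le k+q$.

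*Step 1: $\Omega\times\{0\}\subseteq\operatorname{cl}W$.* Fix $y\in\Omega$ and a small $\varepsilon>0$. Let $z^i\in B$ have $i$-th coordinate $y_i+\varepsilon$ and all other coordinates $-1$. Then $y$ is properly efficient in $A=\{y,z^1,\dots,z^p\}$, so $y\in E_{\phi_u}(A)$ for some $u$. Put $c=\phi_u(y)$.

If some $z\in K_{u,c}$ had $z_i>y_i+\varepsilon$, then $z^i\lneq z$, and (8) would give $\phi_u(z^i)\lneq\phi_u(y)$. This is impossible. Hence $y\leqq\nu(u,c)\leqq y+\varepsilon e$ and $\sigma(u,c)\le\varepsilon\sqrt p$.

*Step 2: for each $u$, the set*
$$Z_u=\{\nu(u,c):\ \sigma(u,c)=0,\ \nu(u,c)\in\Omega\}$$
*has dimension at most $q-1$.* We omit $u$ from the notation. Suppose that $\dim Z=q$. By (O4), (O2) and (O1), there is a cube $O=\{c:c^0-\eta e\leqq c\leqq c^0\}$, $\eta>0$, on which $\sigma=0$ and $\nu$ is injective with values in $\Omega$. For $c\in O$, the equality $\sigma(c)=0$ and (8) give
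$$\{z\in B:z<\nu(c)\}\subseteq K_c\subseteq\{z:z\leqq\nu(c)\}.\tag{9}$$

By injectivity, $\nu(c^0-\eta e^j)\lneq\nu(c^0)$ for every $j$. Let $V\subseteq\Omega$ be a small open box consisting of points $z<\nu(c^0)$ close to $\nu(c^0)$. By (9), these points belong to $K_{c^0}$, but to none of the sets $K_{c^0-\eta e^j}$. Hence $\phi(V)\subseteq O$.

Since $\dim Z=q<p$, (O1) provides $z\in V\setminus Z$ near which $\phi$ is continuous. The point $z^*=\nu(\phi(z))$ lies in $Z$, so $z\lneq z^*$. Put $z'=z+t(z^*-z)$ with a small $t>0$. For small $\varepsilon>0$ we have $z'-\varepsilon e<z^*$, and so $\phi(z'-\varepsilon e)\leqq\phi(z)$ by (9). Letting $\varepsilon\to0$ gives $\phi(z')\leqq\phi(z)$. This contradicts (8), because $z\lneq z'$.

*Step 3.* By Step 1, $\Omega\times\{0\}$ is covered by $\operatorname{cl}W\setminus W$ and $\bigcup_uZ_u\times\{0\}$. Both sets have dimension at most $k+q-1$, by (O3), Step 2 and (O2). Therefore $p\le k+q-1$. ∎

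For problems with convex pieces, we study the cones $N(y)$. Given $y\in\Omega$ and positive vectors $n^1,\dots,n^m$, define
$$A(y;n^1,\dots,n^m)=\{z\in B:\langle n^j,z-y\rangle\ge0\text{ for some }j\}.$$
This is a union of $m$ polytopes, and $y$ is properly efficient in it by (4).

**Lemma 4.1.** *Let $\phi$ be sound on the compact members of $\mathcal C_1$, and let $y\in D\cap\Omega$.*

(a) *Every nonzero $n\in N(y)$ satisfies $n>0$.*

(b) *If $y\in E_\phi(A(y;n^1,\dots,n^m))$, then $n^1,\dots,n^m\in N(y)$.*

*Proof.* (a) Let $A\subseteq B$ be the closed ball with centre $y+\rho n$ and radius $\rho\|n\|$, where $\rho>0$ is small. Every $z\in A\setminus\{y\}$ satisfies $\langle n,z-y\rangle>0$, and so lies outside $K_{\phi(y)}$. Thus $y\in E_\phi(A)\subseteq P(A)$.

Choose $\delta>0$ with $A\cap(y-C_\delta)=\{y\}$. If $d\in C_\delta$ and $\langle n,d\rangle<0$, then $y-td\in A$ for small $t>0$, which is impossible. So $\langle n,\cdot\rangle\ge0$ on $C_\delta$. As $n\ne0$ and each $e^i$ is interior to $C_\delta$, we get $n>0$.

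(b) Suppose that $z\in K_{\phi(y)}$ and $\langle n^j,z-y\rangle>0$. Then $z\ne-e$. Lowering one coordinate of $z$ slightly gives a point $z'\lneq z$ of $A(y;n^1,\dots,n^m)$. By (8), $\phi(z')\lneq\phi(y)$, a contradiction. ∎

The next lemma shows that regular maps cannot create sharp corners, even at their critical points.

**Lemma 4.2.** *If $\phi$ is increasing, and is regular at $y\in\Omega$, then $\dim N(y)\le q$.*

*Proof.* Components which are constant near $y$ impose no local restriction on $K_{\phi(y)}$, so we discard them. For each remaining component there is a nonzero homogeneous polynomial $h_i$, of degree $d_i\ge1$, such that for every $v$
$$\phi_i(y+tv)-\phi_i(y)=t^{d_i}h_i(v)+o(t^{d_i})\qquad(t\downarrow0).$$
By (8), $h_i$ is nondecreasing in each variable. Moreover,
$$h_i(v-\varepsilon e)<h_i(v)\qquad(\varepsilon>0),\tag{10}$$
since otherwise $h_i$ would be constant on a cube. In particular $h_i(-e)<0<h_i(e)$, so $d_i$ is odd.

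Suppose that $L=\operatorname{span}N(y)$ has dimension at least $q+1$. Take $n^0$ in the relative interior of $N(y)$, and put $H=\{v\in L:\langle n^0,v\rangle=0\}$. Then $\dim H\ge q$.

By the Borsuk–Ulam theorem, at most $q-1$ continuous odd functions on the unit sphere of $H$ have a common zero. Hence there is a unit vector $v\in H$ at which all the $h_i$ take the same value. Replacing $v$ by $-v$ if necessary, we may assume that this value is nonpositive.

By (10), for every $\varepsilon>0$ the point $y+t(v-\varepsilon e)$ lies in $K_{\phi(y)}$ when $t>0$ is small. Letting $\varepsilon\to0$, we obtain $\langle n,v\rangle\le0$ for all $n\in N(y)$. Equality holds at the relative interior point $n^0$, so $v$ is orthogonal to $L$. This contradicts $0\ne v\in L$. ∎

Put $S_j=\{y\in D\cap\Omega:\dim N(y)=j\}$. The first assertion below is a definable form of the classical estimate for singular points of convex sets [1].

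**Lemma 4.3.** *Let $\phi$ be definable and $S_j\neq\emptyset$. Then $\dim S_j\le p+q-j$. If $\phi$ is also increasing and differentiable, and $j>q$, then $\dim S_j\le p+q-j-1$.*

*Proof.* Let $M$ be a $C^1$ submanifold contained in $S_j\cap\phi^{-1}(c)$, and let $y\in M$. Since $M\subseteq K_c$, each function $\langle n,\cdot\rangle$ with $n\in N(y)$ attains its maximum over $M$ at $y$. So $N(y)$ is orthogonal to the tangent space of $M$ at $y$, and $\dim M\le p-j$. By (O1) and (O2),
$$\dim S_j\le p-j+\dim\phi(S_j).$$
This proves the first assertion.

Under the additional assumptions, Lemma 4.2 shows that every point of $S_j$ is a critical point of some $\phi_i$. By (O1), the critical set of $\phi_i$ is a finite union of connected $C^1$ submanifolds, and $\phi_i$ is constant on each of them. Hence $\phi(S_j)$ lies in finitely many hyperplanes of $\mathbb R^q$, and has dimension at most $q-1$. ∎

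**Theorem 4.2.** *Let a family be exact on $\mathcal C_m$.*

1. *If it is definable, then $k\ge p-q$. If also $m\ge2$, then $k\ge p-q+1$.*
2. *If it is definable and differentiable, and $m\ge2$, then $k\ge p-q+2$.*
3. *If it is regular, whether definable or not, then $m\le q$.*
4. *If it is definable and regular, and $m\ge2$, then $k\ge m(p-q)+1$.*

*Proof.* By exactness and Lemma 4.1(b), the following holds.

$(*)$ For all $y\in\Omega$ and all positive $n^1,\dots,n^m$, there is $u\in U$ with $y\in D_u$ and $n^1,\dots,n^m\in N_u(y)$.

If $m>q$, we can include $q+1$ linearly independent vectors among the $n^j$, because $q+1\le p$. Lemma 4.2 then gives Part 3.

Since the classes $\mathcal C_m$ increase with $m$, we may assume that $m\le2$ in Parts 1 and 2. In Part 4 we have $m\le q$. Thus $m\le p$ in all remaining cases.

Let $\Gamma$ be the set of $m$-dimensional subspaces of $\mathbb R^p$ which contain a positive vector. Representing subspaces by their orthogonal projections, we view $\Gamma$ as a semialgebraic open subset of the Grassmannian. Its dimension is $m(p-m)$. Consider the definable set
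$$\mathcal I=\{(u,y,L)\in U\times\Omega\times\Gamma:\ y\in D_u,\ L\subseteq\operatorname{span}N_u(y)\}.$$
We estimate its dimension in two ways.

First fix $(y,L)$. The subspace $L$ has a basis of positive vectors, so the fibre of $\mathcal I$ over $(y,L)$ is nonempty by $(*)$.

If $m\ge2$, this fibre is infinite. To see this, note that the pointed cone $L\cap\mathbb R^p_+$ has a nonzero relative boundary vector $n^*$, and $n^*$ has a zero coordinate. Choose a sequence of positive bases of $L$ whose first vectors tend to $n^*$. If the fibre were finite, a single $u$ would satisfy $(*)$ for infinitely many of these bases. As $N_u(y)$ is closed, it would contain $n^*$, contrary to Lemma 4.1(a).

Put $\iota=0$ if $m=1$, and $\iota=1$ if $m\ge2$. By (O1) and (O2),
$$\dim\mathcal I\ge p+m(p-m)+\iota.$$

Next fix $u$, and let $S_j(u)$ be the set $S_j$ of $\phi_u$. For $y\in S_j(u)$ with $j\ge m$, the $m$-dimensional subspaces of $\operatorname{span}N_u(y)$ form a set of dimension $m(j-m)$. Hence, for some $u$ and some $j\ge m$ with $S_j(u)\ne\emptyset$,
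$$\dim\mathcal I\le k+\dim S_j(u)+m(j-m).$$
Combining the two estimates yields
$$k\ \ge\ \big(p-\dim S_j(u)\big)+m(p-j)+\iota.\tag{11}$$

For Part 1, Lemma 4.3 gives $k\ge(j-q)+(p-j)+\iota=p-q+\iota$.

For Part 2, we have $m=2$. If $j>q$, then Lemma 4.3 gives
$$k\ge(j-q+1)+2(p-j)+1\ge p-q+2.$$
If $j\le q$, then (11) gives $k\ge2(p-q)+1\ge p-q+2$.

For Part 4, Lemma 4.2 forces $j\le q$, and (11) gives $k\ge m(p-q)+1$. ∎

Theorems 3.1, 4.1 and 4.2 establish every entry of the table in Section 1.

**Remark 2.** The proofs of this section use only compact outcome sets inside $B$, and only the restrictions of the maps to $B$. Any other cube would serve equally well. The bounds therefore also apply to methods which require a known utopia point.

We can now assess the four scalarizations discussed in [17].

- **Weighted sum method.** After normalization it has $p-1$ parameters. This is the minimum among definable families exact on convex problems.
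- **Modified weighted Tchebycheff method.** With a fixed utopia point and normalized weights, it has $p$ parameters. No definable exact scalarization has fewer, even for finite problems.
- **Conic scalarization method.** The subfamily used in [17] has $p+1$ parameters, one more than necessary.
- **Compromise programming.** Its functions are regular above the utopia point, so no family of them is exact on $\mathcal C_2$. The same is true of every family of polynomials, whatever their degrees and number.

## 5. Continuous choice of the parameter

For $q=1$, the hypothesis of [17, Theorem 3.2] asks, for each point $y$ and each $\delta>0$, for a parameter $u$ such that
$$y\in D_u\quad\text{and}\quad\{z\in D_u:\phi_u(z)\lneq\phi_u(y)\}\subseteq y-C_\delta.\tag{12}$$
This condition is also necessary for exactness on all sets, as one sees from $A=\{y\}\cup(\mathbb R^p\setminus(y-C_\delta))$.

Condition (12) alone gives no bound on the number of parameters. Composing the family $\phi^1$ with a continuous surjection of $\mathbb R$ onto its parameter set produces a jointly continuous exact family with one parameter. We show that the bounds return once $u$ can be chosen continuously. Hypotheses of this type play the same role in the theory of message spaces of Mount and Reiter [11].

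In this section, $\dim$ is the covering dimension. We use four classical results [7].

- **(D1)** If a finite closed cover of an $n$-dimensional box has no member meeting two opposite faces, then some point belongs to at least $n+1$ members.
- **(D2)** A continuous map from a compact metric space $W$ to a separable metric space $U$ of finite dimension has a fibre of dimension at least $\dim W-\dim U$.
- **(D3)** A compact metric space has dimension at most $q$ if, for every $\varepsilon>0$, it admits a continuous map to $\mathbb R^q$ whose fibres have diameter less than $\varepsilon$.
- **(D4)** A subset of $\mathbb R^q$ of dimension $q$ has an interior point.

**Theorem 5.1.** *Let $U$ be a separable metric space, and let every $\phi_u$, $u\in U$, be sound on compact sets. Assume that there is a continuous map $\tau:\Omega\times(0,1]\to U$ such that $u=\tau(y,\delta)$ satisfies (12). Then $\dim U\ge p-q+1$. If the family is differentiable, then $\dim U\ge p-q+2$. Both bounds are attained.*

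*Proof.* We may assume that $\dim U$ is finite. Let $u=\tau(y,\delta)$, $z\in D_u$ and $\phi_u(z)\leqq\phi_u(y)$. By (8) and (12), $z-\varepsilon e\in y-C_\delta$ for every $\varepsilon>0$. Hence
$$z\in D_u,\ \ \phi_u(z)\leqq\phi_u(y)\quad\Longrightarrow\quad z\in y-C_\delta\subseteq y-C_1.\tag{13}$$
In particular, $N_u(y)$ contains the $p$ independent vectors $e^i+\delta e$.

*Step 1: a large fibre.* Fix $y^0\in\Omega$. The map $\tau(y^0,\cdot)$ is not constant, since otherwise its value $u$ would satisfy $e^1\in N_u(y^0)$, contrary to Lemma 4.1(a). So there are $\delta_0<\delta_1$ and a closed cube $Q\subseteq\Omega$ around $y^0$ such that $\tau(y,\delta_0)\ne\tau(y,\delta_1)$ for all $y\in Q$.

The map $(y,\delta)\mapsto(y,\tau(y,\delta))$ sends opposite faces of the box $Q\times[\delta_0,\delta_1]$ to disjoint compact sets. Let $W$ be the image of this box. If $\dim W\le p$, then $W$ has arbitrarily fine finite closed covers in which each point belongs to at most $p+1$ members. The preimage of a sufficiently fine one contradicts (D1). Thus $\dim W\ge p+1$.

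By (D2), there is $u\in U$ such that the compact set $Z=\{y:(y,u)\in W\}$ satisfies
$$\dim Z\ge p+1-\dim U.\tag{14}$$
Write $\phi=\phi_u$ and $D=D_u$.

*Step 2: $\dim Z\le q$.* Let $\psi=\arctan\phi$ componentwise on $D$, and $\psi=(\pi/2)e$ outside $D$. By (8), $\psi$ is nondecreasing on $\mathbb R^p$, and hence Lebesgue measurable. For $\eta>0$, let $\psi^\eta(y)$ be its average over $y-[0,\eta]^p$. As $\psi$ is bounded, $\psi^\eta$ is continuous. Moreover,
$$\psi(y-\eta e)\leqq\psi^\eta(y)\leqq\psi(y).$$

If $y,y'\in Z$ and $\psi^\eta(y)=\psi^\eta(y')$, then $\phi(y-\eta e)\leqq\phi(y')$ and $\phi(y'-\eta e)\leqq\phi(y)$. By (13),
$$\|T_1(y-y')\|_\infty\le(p+1)\eta.$$
Now (D3) gives $\dim Z\le q$, and (14) proves the first bound.

*Step 3: $\dim Z\le q-1$ when $\phi$ is differentiable.* By (13), $\phi$ is injective on $Z$, so it maps $Z$ homeomorphically onto $\phi(Z)$. Suppose that $\dim Z=q$. By (D4), there is a continuous curve $\gamma:[0,t_1]\to Z$, $t_1>0$, with $\phi(\gamma(t))=c+te$.

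For $t<t'$, (13) gives $\gamma(t')-\gamma(t)\in C_1\setminus\{0\}$. There is $\kappa>0$ with $\|d\|\le\kappa\langle e,d\rangle$ on $C_1$. Hence $\ell(t)=\langle e,\gamma(t)\rangle$ is continuous and strictly increasing, and
$$\|\gamma(t')-\gamma(t)\|\le\kappa\,|\ell(t')-\ell(t)|.$$

For each $t$ we have $\dim N(\gamma(t))=p>q$. By Lemma 4.2, some component $\phi_i$ has zero gradient at $\gamma(t)$. Therefore, as $t'\to t$,
$$t'-t=\phi_i(\gamma(t'))-\phi_i(\gamma(t))=o\big(|\ell(t')-\ell(t)|\big).$$
So the inverse of $\ell$ has derivative zero throughout an interval, which is impossible. Together with (14), this proves the second bound.

Finally, the parameters chosen in (6) depend continuously on $(\bar y,\delta)$. Thus $\phi^1$ and $\phi^2$ attain the two bounds. ∎

## 6. Conclusion

We determined the least number of parameters of a definable family which reduces $p$ objectives to $q<p$ objectives and yields exactly the properly efficient solutions, for convex, finite, two-piece and arbitrary problems. For scalarization of arbitrary problems, $p$ parameters are necessary and sufficient, differentiable functions need exactly $p+1$, and real-analytic functions do not suffice in any number.

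One quantity is not determined exactly. For definable regular families on $\mathcal C_m$ with $3\le m\le q$, our lower and upper bounds differ by $m(m-2)$, a term independent of $p$ and $q$.
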